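# Neural Estimation of the HGR Maximal Correlation from Dependent Data: The Exact Limits of Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hirschfeld–Gebelein–Rényi (HGR) maximal correlation is used to measure and penalize bias in learned representations. Grari, El Hajouji, Lamprier and Detyniecki proved a consistency theorem for its neural estimator. It assumes independent samples and compact support, and its networks depend on the unknown law and on the required accuracy. We study a single neural estimator, fixed in advance, under an arbitrary marginal law and stationary ergodic sampling.

The estimator is strongly consistent for every $\rho$-mixing process. Under $\alpha$- or $\beta$-mixing with unknown rate, consistency is guaranteed exactly when the marginal law lies on finitely many coordinate slices or has maximal correlation one. Under ergodicity alone, we give a formula for the worst possible upper limit. These results are optimal at every marginal law, among all estimators that are consistent for functions of Doeblin chains. We also show that one estimator can handle a family of mixing rates if and only if the family has a common envelope tending to zero.

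## 1 Introduction

Adversarial methods for fair learning need a measure of the dependence between a representation and a sensitive attribute. The HGR coefficient vanishes only under independence, and it can be estimated by maximizing the sample correlation of two neural networks. Grari et al. [1] build their method on this estimator. Their Theorem 1 states that, for independent samples from a compactly supported law and for each $\epsilon>0$, some family of networks gives an estimate that is eventually within $\epsilon$ of the truth.

The family in that theorem is built around nearly optimal transformations, which are unknown. Moreover, credit applications, insurance claims and similar records arrive in time order and need not be independent. These two difficulties interact. A family that does not depend on the law must grow with the sample, so it eventually examines rare events and fine details. These are the features that a dependent sample can misrepresent for the longest time.

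We determine when both difficulties can be overcome. Our results are the following.

- **Consistency (Theorem 1).** One neural estimator converges almost surely to the HGR coefficient, for every marginal law, as soon as one $\rho$-mixing coefficient is below one. Under strong mixing, and under mere ergodicity, its limit points lie between the true value and an explicit functional of the marginal law.
- **Optimality at every law (Theorem 2).** No estimator that is consistent for functions of Doeblin chains can improve either functional at any law. For instance, every such estimator tends to one along a subsequence on some $\beta$-mixing reversible Markov chain whose marginal is a pair of independent Gaussians.
- **Necessary prior knowledge (Theorem 3).** Consistency for all marginal laws over a family of mixing rates is possible exactly when the rates have a common envelope tending to zero, however slowly.

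## 2 Related Work

The basic properties of maximal correlation are due to Rényi [2]. Breiman and Friedman [3] estimate it by alternating conditional expectations, under compactness assumptions and conditions on the smoothers. For independent data, Fukumizu et al. [4] prove consistency of regularized kernel canonical correlation analysis, and Huang and Xu [5] study sample complexity on finite alphabets. The analysis in [1] follows that of MINE [6], separating approximation from estimation. We keep this division.

For dependent data, Mollenhauer et al. [7] prove convergence of kernel autocovariance operators. Diz-Castro et al. [8] prove consistency of the Hilbert–Schmidt independence criterion under ergodicity. Theorem 2 shows that the HGR coefficient admits no such result. Steinwart et al. [9] study support vector machines with dependent observations. Khaleghi and Lugosi [10] and Yao [11] estimate sums of mixing coefficients from one trajectory. Their target is dependence across time, whereas ours is dependence within one observation.

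Adams and Nobel [12] and Nobel [13] showed that densities and regression functions cannot be estimated from all ergodic processes. Our lower bounds use the diagonal strategy of this literature (see also [14]): a process is made to imitate a sequence of simpler processes over longer and longer periods. Here the marginal law is prescribed in advance, and one construction stays within $\beta$-mixing reversible Markov chains. We know of no earlier characterization of the laws or mixing rates for which maximal correlation can be estimated.

## 3 Problem Statement

We observe $W_1,\dots,W_n$ from a stationary process $W_t=(U_t,V_t)\in\mathbb R^p\times\mathbb R^q$, $t\in\mathbb Z$, with marginal law $P$. We write $d=p+q$ and denote the empirical law by $P_n$.

### 3.1 Measures of dependence

**Definition 3.1.** For $(U,V)\sim P$,
$$\mathrm{HGR}(P)=\mathrm{HGR}(U,V)=\sup_{f,g}\mathrm{Corr}(f(U),g(V)),$$
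where $f(U)$ and $g(V)$ have finite positive variance. The value is $0$ if $U$ or $V$ is constant.

We use three coefficients between the past $(W_t)_{t\le0}$ and the future $(W_t)_{t\ge m}$:

- $\alpha(m)$ is the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over past events $A$ and future events $B$;
- $\beta(m)$ is the total variation distance between their joint law and the product of their laws;
- $\rho(m)$ is their maximal correlation.

The process is $\alpha$-, $\beta$- or $\rho$-mixing if the corresponding coefficient tends to zero. One has $\alpha(m)\le\beta(m)$ and $4\alpha(m)\le\rho(m)\le1$, and $\alpha$-mixing (strong mixing) implies ergodicity [15].

A *Doeblin process* is a measurable function of the current state of a stationary Markov chain whose kernel dominates $c\nu$ at every state, for some $c>0$ and some probability measure $\nu$. Its coefficients $\beta(m)$ and $\rho(m)$ decay geometrically [15]. Independent samples are a special case.

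### 3.2 The estimator

Our networks start with a fixed coordinatewise sigmoid. This map is injective and changes none of the quantities above, so in analysing the estimator we assume that $W_t\in(0,1)^d$.

Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be families of functions $[0,1]^p\to[-1,1]$. We require that the members of $\mathcal F_k$ be $k$-Lipschitz for the maximum norm, and that $\bigcup_k\mathcal F_k$ be uniformly dense among continuous functions with values in $[-1,1]$. By [16], one may take the ReLU networks
$$c_0+\sum_{i=1}^k c_i(a_i\cdot u+b_i)_+,\qquad \sum_{i=1}^k|c_i|\,\|a_i\|_1\le k,$$
with output clipped to $[-1,1]$. Let $\mathcal G_k$ be such families on $[0,1]^q$.

Using sample correlations and variances, define
$$H_{k,n}=\sup\Big(\{0\}\cup\big\{\mathrm{Corr}_n(f,g):\ f\in\mathcal F_k,\ g\in\mathcal G_k,\ \mathrm{Var}_nf>\tfrac1k,\ \mathrm{Var}_ng>\tfrac1k\big\}\Big).$$
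This is the objective of [1] with a floor on the variances. It is nondecreasing in $k$. It is also lower semicontinuous in the data, hence measurable.

A *schedule* is a deterministic sequence of positive integers with
$$k_n\to\infty,\qquad k_n\le\exp\big(\sqrt{\log n}\big).\tag{1}$$
Our estimator is $\widehat H_n=H_{k_n,n}$, for any schedule.

## 4 Theoretical Properties

We first bound the limit points of $\widehat H_n$ and then compare it with arbitrary estimators. Proofs are in the Appendix.

### 4.1 Consistency of the neural estimator

**Definition 4.1 (strong consistency).** An estimator is strongly consistent for a class of processes if it converges almost surely to $\mathrm{HGR}(P)$ for every process in the class. The estimator may depend neither on the process nor on a tolerance.

The results depend on one geometric property of $P$.

**Definition 4.2 (thin laws).** The law $P$ is *thin* if $P(U\in F\text{ or }V\in G)=1$ for some finite sets $F$ and $G$. For a thin law, the *reduced pair* $W^\circ=(U^\circ,V^\circ)$ is
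$$U^\circ=\begin{cases}U&\text{if $U$ is an atom of its law,}\\(*,V)&\text{otherwise,}\end{cases}\qquad V^\circ=\begin{cases}V&\text{if $V$ is an atom of its law,}\\(*,U)&\text{otherwise,}\end{cases}$$
where $*$ is a new symbol. We set
$$H_{\rm mix}(P)=\begin{cases}\mathrm{HGR}(P)&\text{if $P$ is thin,}\\1&\text{otherwise,}\end{cases}\qquad H_{\rm erg}(P)=\begin{cases}\mathrm{HGR}(U^\circ,V^\circ)&\text{if $P$ is thin,}\\1&\text{otherwise.}\end{cases}$$

Every law for which $V$ takes finitely many values is thin. The reduced pair is discrete, because almost surely $V\in G$ whenever $U$ is not an atom, and symmetrically. It describes the situation in which every non-atomic value of one variable reveals the other variable.

The approximation step needs only ergodicity.

**Lemma 1 (approximation).** Let the process be ergodic and let $\eta>0$. There is a $k$ such that $\liminf_nH_{k,n}\ge\mathrm{HGR}(P)-\eta$ almost surely.

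For the estimation step, put $K_j=2^{2^j}$ for $j\ge1$. Let $\Pi_j$ be the partition of $[0,1)^d$ into $M_j=K_j^{2d}$ half-open cubes of side $K_j^{-2}$, and write
$$\|Q-R\|_j=\sum_{C\in\Pi_j}|Q(C)-R(C)|.$$
Call a finitely supported law $Q$ *$\tau$-thin* if each of its support points $(u,v)$ satisfies $Q(U=u)\ge\tau$ or $Q(V=v)\ge\tau$.

**Lemma 2 (estimation).** Let $k\le K_j$ and $\Delta=\|P_n-P\|_j$. For every sample,
$$H_{k,n}\le\mathrm{HGR}(P)+4K_j^{-1/2}+64K_j\Delta.\tag{2}$$
If $P_n$ is $\tau$-thin for some $\tau>0$, then also
$$H_{k,n}\le\mathrm{HGR}(P)+4K_j^{-1/2}+(4\Delta/\tau)^{1/3}.\tag{3}$$

Inequality (2) needs a rate of convergence for $\Delta$, while (3) needs only $\Delta\to0$. The following auxiliary lemma supplies both. Let $j(n)$ be the least $j\ge1$ with $K_j\ge k_n$, and put $\Delta_n=\|P_n-P\|_{j(n)}$.

**Lemma 3 (cell frequencies).** Let the process be ergodic.

1. If $\rho(m)<1$ for some $m$, then $K_{j(n)}\Delta_n\to0$ almost surely.
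2. If $\alpha(m)<1/4$ for some $m$, then $\Delta_n\to0$ almost surely.
3. For every positive sequence $b(n)\to0$ there is a schedule, depending only on $b$ and $d$, such that $K_{j(n)}\Delta_n\to0$ almost surely whenever $\alpha(n)=O(b(n))$.

These lemmas lead to the main theorem.

**Theorem 1.** For every schedule and every stationary ergodic process with marginal law $P$, almost surely
$$\mathrm{HGR}(P)\le\liminf_n\widehat H_n\le\limsup_n\widehat H_n\le\begin{cases}\mathrm{HGR}(P)&\text{if $\rho(m)<1$ for some $m$,}\\H_{\rm mix}(P)&\text{if $\alpha(m)<1/4$ for some $m$,}\\H_{\rm erg}(P)&\text{in all cases.}\end{cases}$$

The first line removes the compact support, the independence and the law-dependent choice of networks required in [1]. The lag $m$ need not be known.

### 4.2 Comparison with arbitrary estimators

The other two lines cannot be improved at any law. An estimator is now any sequence of Borel functions $T_n=T_n(W_1,\dots,W_n)$. Some requirement is needed to exclude the constant estimator $\mathrm{HGR}(P)$. We ask only for consistency in probability on Doeblin processes.

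**Theorem 2.** Let $P$ be any law and $\mathcal W$ a Borel set with $P(\mathcal W)=1$. Suppose that $T_n$ converges in probability to the HGR coefficient of the marginal law for every $\mathcal W$-valued Doeblin process.

1. There are a stationary, reversible, $\beta$-mixing Markov chain with marginal $P$ and deterministic times $n_j\to\infty$ such that $\liminf_jT_{n_j}\ge H_{\rm mix}(P)$ almost surely.
2. There are a stationary ergodic process with marginal $P$ and deterministic times $n_j\to\infty$ such that $\liminf_jT_{n_j}\ge H_{\rm erg}(P)$ almost surely.

By Theorem 1, $\widehat H_n$ satisfies the hypothesis. The two theorems therefore give the following.

**Corollary 1.** The estimator $\widehat H_n$ is strongly consistent

- for all $\alpha$-mixing (equivalently, all $\beta$-mixing) processes with marginal $P$ if and only if $P$ is thin or $\mathrm{HGR}(P)=1$;
- for all ergodic processes with marginal $P$ if and only if $H_{\rm erg}(P)=\mathrm{HGR}(P)$.

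When one of these conditions fails, no estimator as in Theorem 2 is consistent for the corresponding class, even in probability.

For laws that are not thin, one may hope to recover consistency from partial knowledge of the mixing rate. The next theorem says how much knowledge is needed. A *rate* is a nonincreasing sequence $r(n)\to0$ with $r(n)\ge1/n$. Rates serve only as upper bounds, so faster mixing is included.

**Theorem 3.** For any nonempty family $\mathcal R$ of rates, the following are equivalent.

1. There is a positive sequence $b(n)\to0$ such that $r(n)=O(b(n))$ for every $r\in\mathcal R$.
2. For some schedule, $\widehat H_n$ is strongly consistent for all stationary processes with $\alpha(n)=O(r(n))$ for some $r\in\mathcal R$.
3. Some estimator is consistent in probability for all stationary reversible Markov chains with $\beta(n)=O(r(n))$ for some $r\in\mathcal R$.

For example, $b(n)=1/\log\log(n+16)$ gives one estimator for all marginal laws and all rates of order $n^{-a}$ or $(\log n)^{-a}$, $a>0$.

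## 5 Method for an Exact Lower Limit

Convergence is impossible for general ergodic processes. A data-driven choice of $k$ nevertheless makes the first inequality of Theorem 1 an equality.

Keep a list of pairs of integers, initially empty. At time $n$, look for the least $k\le k_n$ such that $(k,\lfloor kH_{k,n}\rfloor)$ is not on the list. If there is one, add that pair and set $\kappa_n=k$. Otherwise set $\kappa_n=k_n$. Report $\widetilde H_n=H_{\kappa_n,n}$.

**Proposition 1.** The estimator $\widetilde H_n$ satisfies all the bounds of Theorem 1. Moreover, for every stationary ergodic process,
$$\liminf_n\widetilde H_n=\mathrm{HGR}(P)\quad\text{almost surely.}$$

## 6 Examples

In each example $U$ and $V$ are independent, so $\mathrm{HGR}(P)=0$.

**Two variables with infinite support.** The law is not thin, so $H_{\rm mix}=H_{\rm erg}=1$. This applies to a Gaussian pair and also to a Poisson pair.

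**A continuous score and a binary attribute.** If $U$ has no atoms and $V$ is a fair bit, then $U^\circ=(*,V)$. Hence $H_{\rm mix}=0$ and $H_{\rm erg}=1$.

**A claim amount and a binary attribute.** Let $V$ be a fair bit. Let $U$ be zero with probability $1-s$ and continuously distributed otherwise. Then $U^\circ$ reveals $V$ with probability $s$ and otherwise carries no information. Hence $H_{\rm mix}=0$ and
$$H_{\rm erg}=\big(\mathrm{Var}\,\mathbb E[2V-1\mid U^\circ]\big)^{1/2}=\sqrt s.$$

Theorems 1 and 2, applied to the first two examples, give the following table. "Yes" means that $\widehat H_n$ is strongly consistent for the whole class. "No" means that no estimator is consistent in probability for it. Finite ranges have at least two points.

| Ranges of $U$ and $V$ | $\rho$-mixing | $\alpha$- or $\beta$-mixing | Ergodic |
|---|---|---|---|
| countable and finite | yes | yes | yes |
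| $\mathbb R^p$ and finite | yes | yes | no |
| both infinite | yes | no | no |

## 7 Conclusion

For every marginal law, one neural estimator attains the best possible asymptotic guarantee under $\rho$-mixing, strong mixing and ergodicity. As in [1], the results concern the global supremum of the empirical objective for a fixed pair of variables. They remain true with an optimization error tending to zero. They do not analyse gradient ascent, or an encoder trained on the same sample.

## 8 Broader Impact

In a fairness audit of a fixed model on stationary ergodic records, the estimator does not understate the HGR coefficient in the limit. Temporal dependence can, however, produce recurring false alarms. With a finite-valued sensitive attribute, strong mixing rules these out. With a continuous attribute and a continuous score, a further assumption is unavoidable, such as $\rho$-mixing or an envelope for the mixing rate. These statements are asymptotic and do not certify fairness at a given sample size.

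## 9 Appendix: Proofs

We write $Qh$ for the integral of $h$ under $Q$.

### 9.1 Consistency of the neural estimator

**Proof of Lemma 1.** We may assume $\mathrm{HGR}(P)>0$. Continuous functions are dense in $L^2$ of each marginal. Correlation is unchanged by positive scaling, and it is $L^2$-continuous at pairs with positive variances. Hence there are $f\in\bigcup_k\mathcal F_k$ and $g\in\bigcup_k\mathcal G_k$ with positive variances and $\mathrm{Corr}(f,g)>\mathrm{HGR}(P)-\eta$.

Choose $k$ so that $f\in\mathcal F_k$, $g\in\mathcal G_k$ and both variances exceed $1/k$. By Birkhoff's theorem, almost surely this pair is eventually admissible in $H_{k,n}$, and its sample correlation converges to $\mathrm{Corr}(f,g)$. ∎

The proof of Lemma 2 uses two comparisons.

**Lemma 4 (comparison).** Let $Q$ and $R$ be laws on the same product space.

(a) Let $\varphi(u)$ and $\psi(v)$ be bounded in absolute value by $\Lambda$, with mean zero and variance one under $Q$. Suppose that $\Delta\le2$ and that $|Qh-Rh|\le\Delta\|h\|_\infty$ for $h\in\{\varphi,\psi,\varphi^2,\psi^2,\varphi\psi\}$. Then
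$$Q(\varphi\psi)\le\mathrm{HGR}(R)+4\Lambda^2\Delta.$$

(b) If $Q$ is $\tau$-thin, $R$ is discrete and $\Delta=\sum_w|Q(w)-R(w)|$, then
$$\mathrm{HGR}(Q)\le\mathrm{HGR}(R)+(4\Delta/\tau)^{1/3}.$$

*Proof.* (a) We have $|R\varphi|,|R\psi|\le\Lambda\Delta$ and $R\varphi^2,R\psi^2\le1+\Lambda^2\Delta$. Therefore
$$Q(\varphi\psi)\le\mathrm{Cov}_R(\varphi,\psi)+\Lambda^2\Delta^2+\Lambda^2\Delta\le\mathrm{HGR}(R)(1+\Lambda^2\Delta)+3\Lambda^2\Delta,$$
and $\mathrm{HGR}(R)\le1$ gives the claim.

(b) Assume that $s=\mathrm{HGR}(Q)>0$. Since $Q$ has finite support, the singular value decomposition of conditional expectation on centred functions gives standardized $\varphi,\psi$ with
$$\mathbb E_Q[\psi(V)\mid U]=s\varphi(U),\qquad\mathbb E_Q[\varphi(U)\mid V]=s\psi(V).$$
Set them to zero outside the marginal supports of $Q$.

If $Q(U=u)\ge\tau$, then $|\varphi(u)|\le\tau^{-1/2}$ because $Q\varphi^2=1$. The same holds for $\psi$. If $0<Q(U=u)<\tau$, then every $v$ with $Q(u,v)>0$ has $Q(V=v)\ge\tau$, and the first identity gives $|\varphi(u)|\le\tau^{-1/2}/s$. By symmetry, both functions are bounded by $\Lambda=\tau^{-1/2}/s$.

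Part (a) gives $s-\mathrm{HGR}(R)\le4\Delta/(\tau s^2)$. Hence
$$(s-\mathrm{HGR}(R))_+^3\le s^2(s-\mathrm{HGR}(R))_+\le4\Delta/\tau.\qquad∎$$

**Proof of Lemma 2.** Write $K=K_j\ge4$ and take an admissible pair $f,g$. Define $\bar f,\bar g$ by first rounding each input coordinate down to a multiple of $K^{-2}$. Then $|f-\bar f|$ and $|g-\bar g|$ are at most $1/K$.

In $L^2(P_n)$, put $x=f-P_nf$ and $y=\bar f-P_n\bar f$. We have $\|x\|>K^{-1/2}$ and $\|x-y\|\le1/K$. Thus $\|y\|\ge K^{-1/2}/2$ and
$$\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|x\|}\le2K^{-1/2}.$$
The same holds for $g$, so
$$\mathrm{Corr}_n(f,g)\le\mathrm{Corr}_n(\bar f,\bar g)+4K^{-1/2}.$$

The standardized versions of $\bar f$ and $\bar g$ are constant on the cells of $\Pi_j$ and bounded by $4\sqrt K$. Lemma 4(a) with $Q=P_n$ and $R=P$ proves (2).

For (3), let $Q$ and $R$ be the images of $P_n$ and $P$ under rounding. Then $Q$ is $\tau$-thin, $\mathrm{Corr}_n(\bar f,\bar g)\le\mathrm{HGR}(Q)$ and $\mathrm{HGR}(R)\le\mathrm{HGR}(P)$. Apply Lemma 4(b). ∎

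**Proof of Lemma 3.** Work on the sequence space with shift $S$. Put $P_{t,\ell}=\ell^{-1}\sum_{i=1}^\ell\delta_{W_{t+i}}$, and note that
$$\|P_{t,\ell}-P_{t',\ell}\|_j\le2|t-t'|/\ell.\tag{4}$$

*Reduction to blocks.* This step is the argument of Maker's ergodic theorem [17]. Suppose that deterministic weights $w_j>0$ and lengths $\ell_j$ satisfy
$$\frac{w_{j(n)}\ell_{j(n)}}n\to0\quad\text{and}\quad\mathbb E\Phi_i\to0,\qquad\text{where }\Phi_i=\sup_{j\ge i}w_j\|P_{0,\ell_j}-P\|_j.\tag{5}$$
We claim that $w_{j(n)}\Delta_n\to0$ almost surely. Indeed,
$$\frac1n\sum_{t=0}^{n-1}P_{t,\ell}=\frac1\ell\sum_{t=0}^{\ell-1}P_{t,n},$$
and by (4) the right side is within $2\ell/n$ of $P_n$. So, whenever $j(n)\ge i$,
$$w_{j(n)}\Delta_n\le\frac1n\sum_{t=0}^{n-1}\Phi_i\circ S^t+\frac{2w_{j(n)}\ell_{j(n)}}n.$$
By Birkhoff's theorem the upper limit is at most $\mathbb E\Phi_i$. Letting $i\to\infty$ proves the claim.

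For large $n$ we have $K_{j(n)}\le k_n^2$. By (1), $2^{j(n)}=O(\sqrt{\log n})$, and hence $3^{j(n)}=o(\log n)$. The first condition in (5) therefore holds whenever $w_j\le K_j$ and $\ell_j\le4^{3^j}$.

*Part 1.* We use the classical doubling argument for $\rho$-mixing sums [18]. Fix a cell $C$, and let $s_\ell$ be the $L^2$ norm of $\sum_{t=1}^\ell(1_C(W_t)-P(C))$. Moving the second half of a sum of length $2\ell$ forward by $m$ steps gives
$$s_{2\ell}\le2\gamma s_\ell+2m,\qquad\gamma=\sqrt{(1+\rho(m))/2}\in[2^{-1/2},1).$$
Since $2\gamma>1$ and $s_1\le1$, we get $s_{2^i}\le c(2\gamma)^i$ with $c$ independent of $C$. Take $w_j=K_j$ and $\ell_j=2^{3^j}$. Then
$$w_j\,\mathbb E\|P_{0,\ell_j}-P\|_j\le c\,2^{(2d+1)2^j}\gamma^{3^j}.$$
This is summable, so (5) holds.

*Part 2.* We first find lengths at which adjacent blocks have nearly equal cell frequencies. Fix $j$, and let $e_i\in[0,\log M_j]$ be the expected Shannon entropy of $P_{0,2^i}$ on $\Pi_j$. By Pinsker's inequality, the entropy of $(Q+Q')/2$ exceeds the average of the entropies of $Q$ and $Q'$ by at least $\|Q-Q'\|_j^2/8$. Stationarity gives
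$$e_{i+1}-e_i\ge\tfrac18\,\mathbb E\|P_{0,2^i}-P_{-2^i,2^i}\|_j^2.$$
Some $i$ with $3^j\le i<2\cdot3^j$ has $e_{i+1}-e_i\le3^{-j}\log M_j$. For this $i$, put
$$\ell_j=2^i,\qquad X_j=P_{0,\ell_j},\qquad Y_j=P_{-\ell_j-m,\ell_j}.$$
By (4),
$$\mathbb E\|X_j-Y_j\|_j\le\sqrt{8\cdot3^{-j}\log M_j}+2m/\ell_j,$$
which is summable because $\log M_j=O(2^j)$. Put $c=(1-4\alpha(m))/2>0$, and choose $j_0$ with $\sum_{j\ge j_0}\mathbb E\|X_j-Y_j\|_j\le c$.

Next we replace $(Y_j)$ by a copy $(Y'_j)$ independent of the process, using a variant of random binning [19]. For independent Poisson processes $N_1,\dots,N_D$ of rate $1/2$, define $\sigma(x)=\prod_i(-1)^{N_i(x_i)}$ on $[0,1]^D$. Then
$$\mathbb E[\sigma(x)\sigma(y)]=e^{-\|x-y\|_1}.$$
Let $X$ and $Y$ list the cell masses of $X_j$ and $Y_j$ for $j_0\le j\le j_1$. The vector $X$ depends on times $t\ge1$ and $Y$ on times $t\le-m$. So $\mathrm{Cov}(\sigma(X),\sigma(Y))\le4\alpha(m)$ for each realization of $\sigma$. Averaging over $\sigma$ gives
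$$\mathbb E\exp\Big(-\sum_{j=j_0}^{j_1}\|X_j-Y'_j\|_j\Big)\ge\mathbb E\exp\Big(-\sum_{j=j_0}^{j_1}\|X_j-Y_j\|_j\Big)-4\alpha(m)\ge1-c-4\alpha(m)=c.$$

Letting $j_1\to\infty$ shows that $\sum_j\|X_j-Y'_j\|_j<\infty$ with positive probability. By Fubini's theorem there are deterministic laws $y_j$ such that the event $\{\|X_j-y_j\|_j\to0\}$ has positive probability. This event is shift invariant by (4), so it has probability one.

Since $\mathbb EX_j=P$, bounded convergence gives $\|P-y_j\|_j\le\mathbb E\|X_j-y_j\|_j\to0$. Thus $\|X_j-P\|_j\to0$ almost surely. A second use of bounded convergence gives (5) with $w_j=1$.

*Part 3.* Put $\bar b(\ell)=(1+\sum_{t\le\ell}b(t))/\ell$, which tends to zero. Since $|\mathrm{Cov}(1_C(W_0),1_C(W_t))|\le\alpha(t)$, we have $\mathrm{Var}\,P_{0,\ell}(C)\le c\,\bar b(\ell)$, with $c$ independent of $C$ and $\ell$.

Choose $\ell_j$ so that $K_jM_j\bar b(\ell_j)^{1/2}\le2^{-j}$. Then choose a schedule growing so slowly that $K_{j(n)}\ell_{j(n)}/n\to0$. Both choices depend only on $b$ and $d$. Since $K_j\mathbb E\|P_{0,\ell_j}-P\|_j\le\sqrt c\,2^{-j}$, condition (5) holds with $w_j=K_j$. ∎

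**Proof of Theorem 1.** The lower bound follows from Lemma 1 and monotonicity in $k$. The first upper bound follows from (2) and Lemma 3(1).

The other two upper bounds are trivial unless $P$ is thin, so assume that it is. Remove from $F$ and $G$ the points of zero marginal mass, and let $2\tau$ be the smallest marginal mass of a remaining point. Almost surely, every observation has $U_t\in F$ or $V_t\in G$, and each point of $F$ and $G$ eventually has marginal frequency at least $\tau$. So $P_n$ is eventually $\tau$-thin. Inequality (3) and Lemma 3(2) give the second upper bound.

For the third, fix the map $w\mapsto w^\circ$ defined by the atoms of the marginals of $P$. Let $P_n^\circ$ and $P^\circ$ be the images of $P_n$ and $P$. We claim that
$$\mathrm{HGR}(P_n)\le\mathrm{HGR}(P_n^\circ).\tag{6}$$
Work under $P_n$. Given $f$ and $g$, put $f^\circ=\mathbb E[f(U)\mid U^\circ]$ and $g^\circ=\mathbb E[g(V)\mid V^\circ]$. The sample is partitioned into events of three kinds.

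- On the event that both coordinates are atoms, $f=f^\circ$ and $g=g^\circ$.
- On $\{U^\circ=(*,v)\}$ with $v\in G$, both $g$ and $g^\circ$ equal the constant $g(v)$, while $f$ and $f^\circ$ have the same integral.
- On $\{V^\circ=(*,u)\}$ with $u\in F$, the symmetric statement holds.

Hence $P_n(fg)=P_n(f^\circ g^\circ)$. Conditioning preserves means and does not increase variances, which proves (6).

The law $P_n^\circ$ is eventually $\tau$-thin, because coordinates in $F$ or $G$ are unchanged by the reduction. Since $P^\circ$ is discrete, Birkhoff's theorem and Scheffé's lemma give $\sum_z|P_n^\circ(z)-P^\circ(z)|\to0$ almost surely. By (6) and Lemma 4(b),
$$\limsup_n\widehat H_n\le\limsup_n\mathrm{HGR}(P_n^\circ)\le\mathrm{HGR}(P^\circ)=H_{\rm erg}(P).\qquad∎$$

### 9.2 Comparison with arbitrary estimators

One construction serves for both Theorem 2(1) and Theorem 3.

**Lemma 5 (slow chains).** Suppose that $P$ is not thin and that $P(\mathcal W)=1$. Let $T_n$ be consistent in probability for all stationary reversible Markov chains on Borel subsets of $\mathcal W$ that satisfy Doeblin's condition. There are strictly increasing integer sequences $(n_j)$ and $(L_j)$ with the following property. For every infinite set $J$ of positive integers, some stationary reversible Markov chain with marginal $P$ satisfies $\liminf_{j\in J}T_{n_j}\ge1$ almost surely and
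$$\beta(n)\le2\sum_{j\in J,\ L_j^2>n}4^{-j}+e^{-\sqrt n/2}\qquad(n\ge1).\tag{7}$$

*Proof.* **Small rectangles.** For every $\epsilon>0$ there are Borel sets $A,B$ with
$$P(A\times B)>0,\qquad P(U\in A)+P(V\in B)\le\epsilon.\tag{8}$$
To see this, let $F$ and $G$ be the finite sets of marginal atoms of mass at least $\epsilon/2$. Each point outside $F$ lies in an open ball of marginal mass below $\epsilon/2$, and countably many such balls cover $F^c$. The same holds for $G^c$. Since $P$ is not thin, $P(F^c\times G^c)>0$. So some product of these balls has positive mass.

**The chains.** Given a Borel function $a:\mathcal W\to[0,1]$, define the *$a$-chain* as follows. At time $t$, draw independently $\xi_t\sim P$ and $\theta_t$ uniform on $(0,1)$. Set $W_t=\xi_t$ if $\theta_t\le a(W_{t-1})a(\xi_t)$, and $W_t=W_{t-1}$ otherwise. The acceptance probability is symmetric, so this chain is reversible with respect to $P$.

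**Choice of parameters.** Put $n_0=L_0=1$, and suppose that stages $1,\dots,j-1$ are complete. Choose $A_j,B_j$ as in (8) with $\epsilon=4^{-j}/n_{j-1}$, and put
$$D_j=(A_j\times B_j^c)\cup(A_j^c\times B_j),\qquad P^j=P(\,\cdot\mid D_j^c).$$
Then $P(D_j)\le4^{-j}/n_{j-1}$. Under $P^j$, the variables $1_{A_j}(U)$ and $1_{B_j}(V)$ are equal and nonconstant. Hence $\mathrm{HGR}(P^j)=1$.

For a set $I$ of completed stages, define
$$a_I(w)=\inf\big(\{1\}\cup\{1/L_i:\ i\in I,\ w\in D_i\}\big).$$
For $I\subset\{1,\dots,j-1\}$, the $(a_I1_{D_j^c})$-chain started from $P^j$ is stationary and reversible on $\mathcal W\setminus D_j$. Its kernel dominates $L_{j-1}^{-2}P(\,\cdot\cap D_j^c)$, so $T_n\to1$ in probability for this chain.

There are finitely many such sets $I$. Choose $n_j>n_{j-1}$ so that, for all these chains,
$$\Pr(T_{n_j}<1-1/j)\le2^{-j}.\tag{9}$$
Complete stage $j$ by setting $L_j=4^jn_j$.

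**The estimator is misled.** Fix an infinite set $J$, and let $(W_t)$ be the stationary $a_J$-chain with marginal $P$. Take $j\in J$ and $I=J\cap\{1,\dots,j-1\}$. Run the chain of (9) with the same $\xi_t$ and $\theta_t$. Start it at $W_1$ if $W_1\notin D_j$, and at an independent draw from $P^j$ otherwise.

The two acceptance functions agree outside $\bigcup_{i\ge j}D_i$. A proposal in $D_j$ is rejected by both chains when $\theta_t>1/L_j$. So the chains agree up to time $n_j$ unless one of the following happens:

- $W_1\in D_j$;
- one of $W_1,\xi_2,\dots,\xi_{n_j}$ lies in $\bigcup_{i>j}D_i$;
- $\theta_t\le1/L_j$ for some $2\le t\le n_j$.

The total probability of these events is at most
$$4^{-j}+n_j\sum_{i>j}\frac{4^{-i}}{n_{i-1}}+\frac{n_j}{L_j}\le3\cdot4^{-j}.$$
By (9) and the Borel–Cantelli lemma, $\liminf_{j\in J}T_{n_j}\ge1$ almost surely.

**Mixing rate.** Write $a=a_J$. Start a second $a$-chain from an independent $W_0'\sim P$, and use the same $\xi_t,\theta_t$ for $t\ge1$. The process $(W'_t)_{t\ge0}$ is independent of $(W_t)_{t\le0}$ and has the law of $(W_t)_{t\ge0}$. Once the chains meet they stay together. Therefore $\beta(n)\le\Pr(W_n\ne W_n')$.

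If the chain with the smaller value of $a$ accepts a proposal, then both accept it and they meet. So, as long as they have not met, that chain stays in place and $\min(a(W_t),a(W'_t))$ does not increase.

Let $0<x\le1$. Suppose that $W_n\ne W_n'$ and that this minimum is at least $x$ at time $n$. It was then at least $x$ throughout, and no step $1\le t\le n$ had $\theta_t\le x\,a(\xi_t)$. These $n$ events are independent. Each has probability at least $x/2$, because $P(a=1)\ge1-\sum_j4^{-j}\ge1/2$. By stationarity,
$$\beta(n)\le2P(a<x)+e^{-nx/2}.$$
Take $x=n^{-1/2}$. The set $\{a<x\}$ is contained in the union of the $D_j$ with $j\in J$ and $L_j^2>n$, which gives (7). ∎

**Proof of Theorem 2.** *Part 1.* If $P$ is thin, take independent samples and a subsequence along which $T_n$ converges almost surely. Otherwise apply Lemma 5 with $J=\{1,2,\dots\}$. The right side of (7) tends to zero.

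*Part 2.* If $P$ is not thin, use Part 1. Suppose that $P$ is thin, and write $h=\mathrm{HGR}(P^\circ)=H_{\rm erg}(P)$.

**The process.** Let $\mathcal S$ be the set of values of $W^\circ$ that have positive probability and contain the symbol $*$. It is finite, since its elements have the form $((*,v),v)$ with $v\in G$, or $(u,(*,u))$ with $u\in F$.

For $z\in\mathcal S$, let $\lambda_z=P(\,\cdot\mid W^\circ=z)$. Every Borel law on a Euclidean space is an image of fair coin tossing. After a change on a null set, we obtain a Borel map
$$\Psi_z:\{0,1\}^{\mathbb N}\to\{w\in\mathcal W:\ w^\circ=z\}$$
that sends fair coin tossing to $\lambda_z$.

Let $(Z_t)$ be independent with law $P^\circ$. For $i\ge1$, let $(\zeta^i_t)_t$ be a stationary chain on $\{0,1\}^{\mathcal S}$ that at each step is redrawn uniformly with probability $\delta_i>0$ and otherwise stays in place. Take all these processes independent. Define
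$$W_t=\begin{cases}\Psi_z\big(\zeta^1_t(z),\zeta^2_t(z),\dots\big)&\text{if }Z_t=z\in\mathcal S,\\Z_t&\text{otherwise.}\end{cases}$$
Then $(W_t)$ is stationary with marginal $P$, and $W_t^\circ=Z_t$.

Each process $(Z_t,\zeta^1_t,\dots,\zeta^i_t)$ satisfies Doeblin's condition. Events depending on finitely many of these components approximate all events in probability. So the joint process is mixing in the sense of ergodic theory, and $(W_t)$ is ergodic for every choice of the $\delta_i$.

**Frozen processes.** Fix $j$. For a sequence $e=(e^i)_{i\ge j}$ in $\{0,1\}^{\mathcal S}$, define $W^{j,e}$ by replacing $\zeta_t^i$ with $e^i$ for all $t$ and all $i\ge j$. This is a $\mathcal W$-valued Doeblin process, and its law involves only $\delta_1,\dots,\delta_{j-1}$. We claim that its marginal has HGR coefficient at least $h$ for almost every $e$, when the $e^i$ are independent and uniform.

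When $Z_t=z\in\mathcal S$, the frozen process takes one of the finitely many values
$$y_{z,x}=\Psi_z\big(x,e^j(z),e^{j+1}(z),\dots\big),\qquad x\in\{0,1\}^{j-1}.$$
As a function of $e$, the point $y_{z,x}$ has law at most $2^{j-1}\lambda_z$. If $z=((*,v),v)$, the law of its $U$-coordinate therefore has no atoms. For two distinct values $z,z'$ of this form, $y_{z,x}$ and $y_{z',x'}$ are independent. So their $U$-coordinates differ almost surely, for all $x,x'$.

For almost every $e$, it follows that $U$ determines $U^\circ$ in the frozen process. Indeed, $U^\circ=U$ if $U$ is an atom of the first marginal of $P$, and otherwise $U$ identifies $z$. In the same way $V$ determines $V^\circ$. Since $(U^\circ,V^\circ)$ still has law $P^\circ$, the claim follows.

**Choice of parameters.** Put $n_0=1$ and suppose that $\delta_1,\dots,\delta_{j-1}$ have been chosen. By the claim, the hypothesis on $T_n$ and bounded convergence, there is $n_j>n_{j-1}$ such that, with $e$ random,
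$$\Pr\big(T_{n_j}(W^{j,e})<h-1/j\big)\le2^{-j}.$$
Set $\delta_j=2^{-j}/n_j$.

In the resulting process, take $e=(\zeta^i_1)_{i\ge j}$. This sequence is uniform and independent of $Z,\zeta^1,\dots,\zeta^{j-1}$. The processes $W$ and $W^{j,e}$ agree at times $1,\dots,n_j$, except with probability at most $n_j\sum_{i\ge j}\delta_i\le2^{1-j}$. The Borel–Cantelli lemma gives $\liminf_jT_{n_j}\ge h$ almost surely. ∎

**Proof of Theorem 3.** Statement 1 implies statement 2 by Lemma 1, inequality (2) and Lemma 3(3). Statement 2 implies statement 3 because $\alpha\le\beta$.

Assume statement 3, with estimator $T_n$. Chains satisfying Doeblin's condition have $\beta(n)=O(1/n)$, so Lemma 5 applies. Use it with $P$ the standard Gaussian law on $\mathbb R^d$, which is not thin and has $\mathrm{HGR}(P)=0$. Define
$$b(n)=2^{-j}\quad\text{for }L_j^2\le n<L_{j+1}^2,\ j\ge0,$$
where $L_0=1$. Then $b(n)\to0$.

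Fix $r\in\mathcal R$ and let $J=\{j\ge1:\ r(L_j^2)\ge2^{-j}\}$. Suppose that $J$ is infinite. For $j\in J$ with $L_j^2>n$, monotonicity of $r$ gives $4^{-j}\le2^{-j}r(n)$. By (7), the chain associated with $J$ has
$$\beta(n)\le2r(n)+e^{-\sqrt n/2}=O(r(n)).$$
So $T_n\to0$ in probability for this chain, which contradicts $\liminf_{j\in J}T_{n_j}\ge1$.

Hence $J$ is finite. For all large $j$ and $L_j^2\le n<L_{j+1}^2$, we get $r(n)\le r(L_j^2)<2^{-j}=b(n)$. This proves statement 1. ∎

### 9.3 The exact lower limit

**Proof of Proposition 1.** Since $\kappa_n\le k_n$, we have $\widetilde H_n\le\widehat H_n$, so the upper bounds carry over. At most $k+1$ pairs with first entry $k$ can be added to the list. Hence $\kappa_n\to\infty$, and Lemma 1 gives $\liminf_n\widetilde H_n\ge\mathrm{HGR}(P)$ almost surely.

Fix $k$. In (2), first let $n\to\infty$ with $j$ fixed, using Birkhoff's theorem, and then let $j\to\infty$. This gives $\limsup_nH_{k,n}\le\mathrm{HGR}(P)$ almost surely. We work on the event where this holds for all $k$.

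Some integer $v$ equals $\lfloor kH_{k,n}\rfloor$ for infinitely many $n$, and it must satisfy $v\le k\,\mathrm{HGR}(P)$. The pair $(k,v)$ is added to the list at some time $t_k$. Otherwise infinitely many pairs with first entry at most $k$ would be added, which is impossible. At that time,
$$\widetilde H_{t_k}<\frac{v+1}k\le\mathrm{HGR}(P)+\frac1k.$$
The times $t_k$ are distinct, so they tend to infinity. Thus $\liminf_n\widetilde H_n\le\mathrm{HGR}(P)$. ∎
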